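# The Price of Token-Level Critics: Exact Rates for Advantage Estimation in Multi-Turn RL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A critic for a multi-turn language agent can be trained with one Bellman backup per utterance or one per token. Zhou et al. (2024) support the first choice with upper bounds on the advantage error of fitted policy evaluation (FPE). Their bounds decay as $N^{-1/4}$ in the number of transitions and suggest a gap of about $\sqrt L$ for utterances of $L$ tokens. How large are these errors, and is the gap real? Under the same assumptions, we determine both worst-case errors up to absolute constants. With effective horizon $H$, density ratio $C$ and function class $\mathcal F$, the utterance-level error is $\Theta(H^3C\log|\mathcal F|/N)$, a factor $H$ below the bound obtained through Q-function estimation. On a common error measure, token-level FPE is worse by a factor $\Theta(L)$. Down-weighting the last token reduces this factor to $\Theta(1+L/H)$ and no further. The utterance-level guarantee extends to finite-dimensional classes, where we show that no estimator can improve it.

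## 1 Introduction

A language agent produces tokens, but its environment responds only to complete utterances. ArCHer (Zhou et al., 2024) uses this structure by fitting an utterance-level critic off-policy and passing its advantages to a token-level actor. The main theorem of that paper bounds the mean squared advantage error of FPE at each level, assuming Bellman completeness and a bounded density ratio.

That theorem leaves the comparison between the levels open. It gives two upper bounds and no lower bound, and the two bounds concern different advantage functions. Its token-level part also counts the tokens of one utterance as separate samples, although they are dependent. Finally, the bounds are slow: at the utterance level the leading term has order $H^3\sqrt C(\log|\mathcal F|/N)^{1/4}$.

In this paper, we settle the worst-case comparison using two observations. First, the squared advantage error is at most $H$ times the squared Bellman residual, whereas the corresponding factor for Q-functions is $H^2$. Second, only the last token of an utterance has a noisy regression target. Least squares can accept small errors at the other $L-1$ positions in exchange for a better fit to that noise, and these errors can all have the same sign.

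Our main contribution is a set of **matching upper and lower bounds for FPE at both levels**. The token-level bounds cover every weight $w\in(0,1]$ on the last token. The lower bounds hold for every initialization and tie-breaking rule, whether data are reused or drawn afresh. We also determine the minimax rate of advantage estimation over a family that includes both finite and finite-dimensional classes.

## 2 Related Work

**Fitted value methods.** Finite-sample analyses under completeness and coverage include Munos and Szepesvári (2008) and Chen and Jiang (2019). The usual fast regression rate, combined with the $\sqrt\gamma$-contraction of the Bellman operator in the occupancy norm (see van der Laan and Kallus, 2025), bounds the squared Q-function error by $O(H^4C\log|\mathcal F|/N)$. The same bound follows for advantages, and it is the best earlier one we know under these assumptions.

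**Lower bounds.** The closest work is Xi and Xie (2026), who settle the horizon dependence of offline policy *optimization* for fixed $C$ and $|\mathcal F|$. Our constructions share two ideas with theirs. They hide slowly exiting states among quickly exiting ones, and they use sampling noise to steer exact least squares from every initialization. Hidden subsets of a large state space also appear in Foster et al. (2021). In the minimax instance of Xi and Xie, a single backup returns the true Q-function, so errors in that function do not accumulate. Our instances need accumulation over the whole horizon, together with the right dependence on $L$, $C$ and the size of the class.

**Advantages and temporal abstraction.** That value differences can be easier to estimate than values is known for TD learning (Ollivier, 2018; Cheikhi and Russo, 2023) and for diffusions (Mou, 2025). Our Lemma 2(a) is a form of the total variance argument (Sobel, 1982; Azar et al., 2013), and Lemma 3(a) uses the offset symmetrization of Liang et al. (2015). Down-weighting noisy targets is also a known idea (Min et al., 2021). Recent analyses of chunked critics (Song et al., 2026; Jawaid, 2026) propagate an assumed error per backup. We derive that error from the data and prove a separation.

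## 3 Critics at Two Time Scales

### 3.1 The Utterance-Level and Token-Level MDPs

The utterance-level MDP has a finite state space of arbitrary size, transition kernel $P$, initial distribution $\mu_0$, rewards $r(s,a)\in[-1,1]$ and discount $\gamma\in[1/2,1)$. An action $a=a_{1:L}$ is a string of $L$ tokens from a finite vocabulary. We fix a known autoregressive policy $\pi$ with normalized discounted occupancy $d^\pi$, and set
$$H=\frac1{1-\gamma},\qquad \beta=\gamma^{1/L}.$$
An argument $\pi$ denotes an average over the next action: an utterance for utterance-level functions, and a token for token-level functions. The Bellman operator is $\mathcal Tf(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}f(s',\pi)$, with fixed point $Q^\pi$.

A token-level function is defined on pairs $(s,a_{1:i})$ with $1\le i\le L$. Its Bellman operator is
$$\widetilde{\mathcal T}f(s,a_{1:i})=\begin{cases}\beta f(s,a_{1:i},\pi),&i<L,\\ r(s,a)+\beta\,\mathbb E_{s'}f(s',\pi),&i=L,\end{cases}$$
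with fixed point $\widetilde Q^\pi$. The token-level occupancy $\widetilde d^\pi$ is the law of $(s,a_{1:i})$ when $(s,a)\sim d^\pi$ and $i$ is drawn independently with probability $p_i\propto\beta^{i-1}$. Thus
$$\beta^{i-1}/L\le p_i\le\beta^{i-L}/L.\tag{1}$$

### 3.2 Preliminaries: Advantage Errors

At either level, let $A_f$ be $f$ minus its average over the current action under $\pi$. Write $A^\pi=A_{Q^\pi}$ and $\widetilde A^\pi=A_{\widetilde Q^\pi}$. The two errors studied by Zhou et al. are
$$\mathrm{Err}(f)=\mathbb E_{d^\pi}(A_f-A^\pi)^2,\qquad \widetilde{\mathrm{Err}}(f)=\mathbb E_{\widetilde d^\pi}(A_f-\widetilde A^\pi)^2.$$
To compare critics on one measure, we *lift* an utterance-level function by letting $\pi$ complete the prefix:
$$\Lambda f(s,a_{1:i})=\beta^{L-i}\,\mathbb E_\pi[f(s,a)\mid s,a_{1:i}].$$
The lift uses no environment data. Up to discounting and centering, it is the population version of ArCHer's token-level baseline.

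### 3.3 Fitted Policy Evaluation at the Two Levels

FPE receives batches $\mathcal D_1,\dots,\mathcal D_K$. Each consists of $M$ i.i.d. transitions $(s,a,r,s')$ with $(s,a)\sim\nu$. **The batches may depend on one another arbitrarily.** Zhou et al. analyze independent batches, which use $N=MK$ transitions. Reusing one batch gives $N=M$.

Starting from any $f_0\in\mathcal F$, the iterate $f_k$ is any minimizer over $\mathcal F$ of
$$\sum_{\mathcal D_k}\big(f(s,a)-r-\gamma f_{k-1}(s',\pi)\big)^2$$
at the utterance level, or of
$$\sum_{\mathcal D_k}\Big[\sum_{i<L}\big(f(s,a_{1:i})-\beta f_{k-1}(s,a_{1:i},\pi)\big)^2+w\big(f(s,a)-r-\beta f_{k-1}(s',\pi)\big)^2\Big]$$
at the token level, where $w\in(0,1]$. Ordinary token-level FPE has $w=1$. The output is $\frac1K\sum_{k=1}^Kf_k$, written $\bar f^{\rm utt}$ or $\bar f^{\rm tok}_w$. Given a token-level class, utterance-level FPE uses its restriction to complete utterances.

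## 4 Theoretical Analysis

**Conditions.** We assume that $\mathcal F$ is bounded by $H$ and closed under the relevant Bellman operator, and that $d^\pi\le C\nu$. These are the conditions of Zhou et al. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. Appendix A contains the formal statements and all proofs.

**Exact statistical error.** We state the result here for one reused batch.

**Theorem 1 (Main Theorem; Informal).** *Let $\varepsilon=C\log|\mathcal F|/N$. Suppose that $C\ge8$, that $\log|\mathcal F|$ is at least a large constant times $\log(LH)$, that $\varepsilon\le1/(LH^2)$, and that $K$ is large. In the worst case over problems with a finite token-level complete class,*
$$\mathbb E\,\mathrm{Err}(\bar f^{\rm utt})\asymp H^3\varepsilon,\qquad \mathbb E\,\widetilde{\mathrm{Err}}(\Lambda\bar f^{\rm utt})\asymp\frac{H^3\varepsilon}{L},\qquad \mathbb E\,\widetilde{\mathrm{Err}}(\bar f^{\rm tok}_w)\asymp\frac{H^3\varepsilon}{L}\Big(1+wL+\frac LH\Big).$$

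With the same data and the same class, the hierarchical critic therefore beats ordinary token-level FPE by a factor of order $L$. The term $wL$ comes from trading consistency within an utterance for a better fit to noise, and choosing $w=1/L$ removes it. The term $L/H$ comes from rare states at which all $L$ positions are wrong together, and no choice of $w$ removes it.

The upper bounds also hold with high probability and without the restrictions on $C$, $|\mathcal F|$ and $\varepsilon$ (Proposition 4). For the independent batches of Zhou et al., choosing $K\asymp\varepsilon^{-1/3}$ gives utterance-level error $O(H^3\varepsilon^{2/3})$ when $\varepsilon\le1$. Their rate thus improves from $N^{-1/4}$ to $N^{-2/3}$ without reusing any data.

**Optimality among all estimators.** Our utterance-level bound allows the dimension of the class to replace $\log|\mathcal F|$. Write $D$ for this more general complexity (Assumption 3).

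**Theorem 2 (Minimax Rate; Informal).** *Over utterance-level complete classes of complexity $D$, the minimax error for $A^\pi$ has order $\min\{H,H^3CD/N\}$. For $\widetilde A^\pi$, it is smaller by a factor of order $L$.*

The zero estimator attains the first term of the minimum, and utterance-level FPE attains the second.

## 5 Discussion and Conclusion

Fitting the critic at the utterance level gains a factor of order $L$ over ordinary token-level FPE in the worst case. Down-weighting the last token closes the gap exactly when $L=O(H)$.

Theorem 1 concerns FPE on finite classes, while the lower bound in Theorem 2 uses a finite-dimensional class. We do not determine whether a different estimator can exploit exact completeness of a *finite* class. We also treat least squares and expectations under $\pi$ as exact, so our results do not address computation.

# Appendices

## A Proofs of the Main Theorems

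### A.1 Assumptions

**Assumption 1 (Bellman completeness).** The class $\mathcal F$ is compact, $|f|\le H$ for all $f\in\mathcal F$, and the Bellman operator of the relevant level maps $\mathcal F$ into itself.

**Assumption 2 (Density ratio).** $d^\pi(s,a)\le C\nu(s,a)$ for all $(s,a)$.

**Assumption 3 (Complexity).** For some $D\ge1$, the class lies in a union of at most $e^D$ affine spaces, each of dimension at most $D$. In particular, this holds if $\log|\mathcal F|\le D$.

The first lemma relates the two levels. Part (a) is Lemma 1 of Zhou et al.

**Lemma 1.**

*(a) The restriction of a token-level complete class is utterance-level complete.*

*(b) Every finite utterance-level class satisfying Assumption 1 is the restriction of a token-level class that satisfies it and is at most $L$ times larger.*

*(c) $\widetilde Q^\pi=\Lambda Q^\pi$, and $\gamma^2\,\mathrm{Err}(f)/L\le\widetilde{\mathrm{Err}}(\Lambda f)\le\mathrm{Err}(f)/L$.*

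*Proof.* For token-level $f$, we have $\widetilde{\mathcal T}^{L-1}f(s,a_1)=\beta^{L-1}\mathbb E_\pi[f(s,a)\mid s,a_1]$. So the restriction of $\widetilde{\mathcal T}^Lf$ is $\mathcal T$ applied to the restriction of $f$, which proves (a).

For utterance-level $f$ and $0\le j\le L$, induction on $j$ shows that $\widetilde{\mathcal T}^j\Lambda f$ equals $\Lambda f$ at positions $i\le L-j$ and $\Lambda\mathcal Tf$ at the other positions. The class $\{\widetilde{\mathcal T}^j\Lambda f:f\in\mathcal F,\ 0\le j<L\}$ therefore proves (b). Taking $f=Q^\pi$ gives $\widetilde Q^\pi=\Lambda Q^\pi$.

Let $\Delta_1,\dots,\Delta_L$ be the increments of the martingale $\mathbb E_\pi[f-Q^\pi\mid s,a_{1:i}]$ under $d^\pi$. Then
$$\mathrm{Err}(f)=\sum_i\mathbb E\Delta_i^2,\qquad \widetilde{\mathrm{Err}}(\Lambda f)=\sum_ip_i\beta^{2(L-i)}\,\mathbb E\Delta_i^2.$$
By (1), the coefficients in the second sum lie in $[\gamma^2/L,1/L]$. ∎

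### A.2 Upper Bounds

For a token-level function $g$, write $g_i=g(s,a_{1:i})$, regarded as a function of $(s,a)$. The technical facts used below are collected in Section A.6.

**Lemma 2 (From residuals to advantages).**

*(a) Every utterance-level $f$ satisfies $\mathrm{Err}(f)\le H\,\mathbb E_{d^\pi}(f-\mathcal Tf)^2$.*

*(b) Let $f$ be token-level with $|f|\le H$, and put $b=f-\widetilde{\mathcal T}f$. For $i<L$, let $b_i=b_i'+b_i''$ be any decomposition into functions of $(s,a)$ with $|b_i''|\le2H$. Then*
$$\widetilde{\mathrm{Err}}(f)\le\mathbb E_{d^\pi}\Big[6H\sum_{i<L}(b_i')^2+\frac{6H}Lb_L^2+\frac{27H}L\sum_{i<L}|b_i''|\Big].$$

*Proof.* Unmarked expectations are under $d^\pi$.

(a) Let $e=f-Q^\pi$ and $b=f-\mathcal Tf$, so that $e-b=\gamma\,\mathbb E_{s'}e(s',\pi)$. Lemma 6(c) and Jensen's inequality give $\mathbb E\,e(s,\pi)^2\ge\mathbb E(e-b)^2/\gamma$. By Lemma 6(a),
$$\mathrm{Err}(f)=\mathbb Ee^2-\mathbb E\,e(s,\pi)^2\le\mathbb E\big[e^2-(e-b)^2/\gamma\big]\le H\,\mathbb Eb^2.$$

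(b) Let $e=f-\widetilde Q^\pi$. Put $\bar e_i=e(s,a_{1:i},\pi)$ for $0\le i<L$, and $\bar e_L=\mathbb E_{s'}e(s',\pi)$. Then $e_i-b_i=\beta\bar e_i$ for $1\le i\le L$, and $\mathbb E\bar e_0^2\ge\gamma\,\mathbb E\bar e_L^2$ as in (a).

The mean squared advantage error at position $i$ is $\mathbb E[e_i^2-\bar e_{i-1}^2]\ge0$. Set $q_i=\beta^{3(i-1)/2}\le1$. By (1), $p_i\le\gamma^{-3/2}q_i/L\le3q_i/L$. Shifting the index of the negative terms gives
$$\widetilde{\mathrm{Err}}(f)\le\frac3L\Big(\sum_{i<L}q_i\,\mathbb E[e_i^2-\beta^{3/2}\bar e_i^2]+\mathbb E[q_Le_L^2-\gamma\bar e_L^2]\Big)\le\frac3L\sum_{i=1}^Lq_i\,\mathbb E\Big[e_i^2-\frac{(e_i-b_i)^2}{\kappa_i}\Big],$$
where $\kappa_i=\beta^{1/2}$ for $i<L$ and $\kappa_L=\gamma^{1/2}$. For the last position we used $\gamma/(q_L\beta^2)=\beta^{-(L+1)/2}\ge\gamma^{-1/2}$.

By Lemma 6(a,b), the bracket for $i=L$ is at most $2Hb_L^2$. For $i<L$, the bound $|e_i-b_i|\le2H$ gives
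$$(e_i-b_i')^2\le(e_i-b_i)^2+6H|b_i''|.$$
That bracket is therefore at most $2LH(b_i')^2+9H|b_i''|$. Summing proves the claim. ∎

Let $h^k$ be the regression error at iteration $k$, that is, $f_k-\mathcal Tf_{k-1}$ or $f_k-\widetilde{\mathcal T}f_{k-1}$. For token-level $h$, define
$$U(h)=\sum_{i<L}h_i^2,\qquad W(h)=\min\{U(h)/w,\,H^2\}+h_L^2.$$

**Lemma 3 (Guarantees of one FPE step).** *Under Assumption 1, the following hold for every $k$.*

*(a) At the utterance level, under Assumption 3, $\ \mathbb E\exp\big(M\,\mathbb E_\nu(h^k)^2/(4608H^2)\big)\le e^{15D}$.*

*(b) At the token level, for finite $\mathcal F$, $\ \mathbb E\exp\big(M\,\mathbb E_\nu W(h^k)/(16H^2)\big)\le|\mathcal F|^2$.*

*Proof.* Both arguments are uniform over $f_{k-1}$, so they use only the law of $\mathcal D_k=\{z_1,\dots,z_M\}$. Write $\widehat{\mathbb E}$ for the mean over this batch.

(a) For $f,f',g\in\mathcal F$, put
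$$y=r+\gamma g(s',\pi),\qquad h=f-f',\qquad v=2f+4f'-6y.$$
Then $|v|\le12H$ and $hv=3Z-h^2$, where $Z=(f-y)^2-(f'-y)^2$. For the triple $(f_k,\mathcal Tf_{k-1},f_{k-1})$, we have $\mathbb E_\nu Z=\mathbb E_\nu h^2$ and $\widehat{\mathbb E}Z\le0$. Hence
$$X:=\mathbb E_\nu(h^k)^2\le\sup_{f,f',g}\big[(\mathbb E_\nu-\widehat{\mathbb E})(hv)-\mathbb E_\nu h^2-\widehat{\mathbb E}h^2\big].$$
Use Jensen's inequality to replace $\mathbb E_\nu$ by the mean over an independent batch, and swap paired samples using independent uniform signs $\sigma_n$. The quadratic terms are invariant under swaps. Cauchy–Schwarz then gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda MX}\le\mathbb Ee^{2\lambda Y},\qquad Y=\sup_{f,f',g}\sum_n\big[\sigma_nh(z_n)v(z_n)-h(z_n)^2\big].$$

Condition on the batch and fix one of the at most $e^{3D}$ triples of affine spaces. As vectors in $\mathbb R^M$, $h$ and $v$ lie in linear spaces $E_1$ and $E_2$ of dimensions at most $3D$ and $4D$. The supremum over $h\in E_1$ equals
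$$\tfrac14\sup_{u\in E_1,\ \|u\|_2\le1}\Big(\sum_n\sigma_nu_nv_n\Big)^2.$$
Apply Lemma 7(a) to this ball and to $\{v\in E_2:\|v\|_\infty\le12H\}$. We obtain $Y\le4\max_jS_j^2$ for at most $e^{3D}5^{7D}$ Rademacher sums $S_j$, each of variance at most $144H^2$. For $\lambda=1/(4608H^2)$, Lemma 7(b) yields $\mathbb Ee^{2\lambda Y}\le\sqrt2\,e^{3D}5^{7D}\le e^{15D}$.

(b) Fix $f,g\in\mathcal F$ and put
$$h=f-\widetilde{\mathcal T}g,\qquad \xi=r+\beta g(s',\pi)-\widetilde{\mathcal T}g(s,a),\qquad Z=W(h)-2h_L\xi.$$
Given $(s,a)$, the variable $\xi$ is centered and lies in an interval of length $2H$. With $\lambda=1/(4H^2)$, Lemma 7(c) gives $\mathbb E[e^{2\lambda h_L\xi}\mid s,a]\le e^{\lambda h_L^2/2}$. Since $W(h)\le5H^2$ and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E_\nu e^{-\lambda Z}\le\mathbb E_\nu e^{-\lambda W(h)/2}\le e^{-\lambda\mathbb E_\nu W(h)/4}.$$
Thus $\exp\big(\lambda M[\mathbb E_\nu W(h)/4-\widehat{\mathbb E}Z]\big)$ has mean at most one for each pair $(f,g)$.

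For the pair $(f_k,f_{k-1})$, comparing the loss with that of $\widetilde{\mathcal T}f_{k-1}\in\mathcal F$ gives $\widehat{\mathbb E}[U(h)/w+h_L^2-2h_L\xi]\le0$, and so $\widehat{\mathbb E}Z\le0$. Summing over all pairs proves the claim. ∎

**Proposition 4 (Upper bounds).** *Suppose Assumptions 1–3 hold at the relevant level. For $\delta\in(0,1)$, let $\varepsilon_\delta=C(D+\log(1/\delta))/M$. With probability at least $1-\delta$,*
$$L\,\widetilde{\mathrm{Err}}(\Lambda\bar f^{\rm utt})\le\mathrm{Err}(\bar f^{\rm utt})\lesssim H^3\big(\varepsilon_\delta+K^{-2}\big).$$
*If $\log|\mathcal F|\le D$, then with probability at least $1-\delta$,*
$$\widetilde{\mathrm{Err}}(\bar f^{\rm tok}_w)\lesssim H^3\Big[\Big(w+\frac1L+\frac1H\Big)\varepsilon_\delta+\frac L{K^2}\Big].$$
*Both bounds hold in expectation with $CD/M$ in place of $\varepsilon_\delta$.*

*Proof.* Put $\bar X=\frac1K\sum_k\mathbb E_\nu(h^k)^2$ at the utterance level and $\bar W=\frac1K\sum_kW(h^k)$ at the token level. By convexity, the moment bounds of Lemma 3 also hold for $\bar X$ and $\mathbb E_\nu\bar W$. Each is therefore $O(H^2D/M)$ in expectation, and $O(H^2\varepsilon_\delta/C)$ with probability at least $1-\delta$.

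The Bellman operators are affine, so the residual of the output is $b=\frac1K\sum_kh^k+t$. Here $t=(\mathcal Tf_0-\mathcal Tf_K)/K$ or its token-level analogue, and $|t|\le2H/K$. At the utterance level, Lemma 2(a) gives
$$\mathrm{Err}(\bar f^{\rm utt})\le2HC\bar X+8H^3/K^2,$$
and Lemma 1(c) handles the lift.

At the token level, let $\chi_k=\mathbf 1\{U(h^k)>wH^2\}$ and take $b_i''=\frac1K\sum_k\chi_kh_i^k$, so that $|b_i''|\le2H$. We have $(1-\chi_k)U(h^k)\le wW(h^k)$ and $H^2\chi_k\le W(h^k)$. Consequently,
$$\sum_{i<L}(b_i')^2\le2w\bar W+\frac{8LH^2}{K^2},\qquad b_L^2\le2\bar W+\frac{8H^2}{K^2},\qquad |b_i''|\le\frac{2\bar W}H.$$
Lemma 2(b) and Assumption 2 now give
$$\widetilde{\mathrm{Err}}(\bar f_w^{\rm tok})\le\Big(12Hw+\frac{12H}L+54\Big)C\,\mathbb E_\nu\bar W+\frac{96LH^3}{K^2}.\qquad∎$$

### A.3 A Lower Bound for FPE

**Proposition 5.** *Let $L\ge1$, $w\in(0,1]$ and $C\ge8$. Let $J\ge256\log(6LH)$ and $M\ge LH^2CJ$ be integers. There is a problem satisfying token-level Assumptions 1 and 2, with $\log|\mathcal F|\le2J$, such that for every $K\ge6LH$, every initialization and every tie-breaking rule,*
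$$\mathbb E\,\widetilde{\mathrm{Err}}(\bar f_w^{\rm tok})\gtrsim\frac{H^3CJ}M\Big(w+\frac1L+\frac1H\Big).$$

*Proof.* We build a class in which every function that fits the noise also carries a small positive error along a chain of states.

**Step 1: The MDP.** Tokens are $\pm1$, and they are uniform and independent under both $\pi$ and $\nu$. Let $m=\lceil H\rceil\le3H/2$ and $n=mL$. Note that $\beta^n\ge\gamma^{H+1}\ge1/8$.

There are absorbing states $g_+,g_-,g_0$ with rewards $1,-1,0$. All other states have reward zero:

- *Chain states* move along $x_1\to\dots\to x_m\to g_0$, except that $x_1$ moves to $g_0$ when $a_1=-1$.
- *Noisy states* $z_1,\dots,z_J$ move to $g_+$ or $g_-$ with equal probability.
- *Rare states* $y_1,\dots,y_J$ move to $g_0$.

In this MDP, $\widetilde A^\pi=0$. Let $\mu_0(y_j)=HC/(4M)$, and put the remaining mass, at least $1/2$, on $x_1$. The state marginal of $\nu$ is
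$$\nu(x_1)=\frac4{Cm},\qquad\nu(x_l)=\frac2{Cm}\ \ (l\ge2),\qquad\nu(z_j)=\frac1{4J},\qquad\nu(y_j)=\frac1{4M},$$
with the remaining mass, at least $1/8$, on $g_0$. Assumption 2 holds because $d^\pi(x_l)\le1/H$, $d^\pi(y_j)=C/(4M)$, and the states $z_j,g_\pm$ are unreachable.

**Step 2: The class.** Set
$$\eta=\frac H{16}\sqrt{\frac JM},\qquad\rho=\frac H{2000}\sqrt{\frac{CJ}M},\qquad B=50\sqrt m\,\rho.$$
For $v\in\mathbb R^n$, $\sigma\in\{0,\pm1\}^J$ and $Z\subseteq[J]$, let $f=f_{v,\sigma,Z}$ equal $\widetilde Q^\pi$ on the absorbing states, and let
$$\begin{aligned}f(x_l,a_{1:i})&=v((l-1)L+i)\,\mathbf 1\{l>1\text{ or }a_1=1\},\\ f(z_j,a_{1:i})&=\eta\sigma_ja_i\,\mathbf 1\{i=L\},\\ f(y_j,a_{1:i})&=Ha_i\,\mathbf 1\{j\in Z\}.\end{aligned}$$
Define the shift $(Sv)(t)=\beta v(t+1)$, with $v(n+1)=0$, so that $S^n=0$. Since tokens have mean zero,
$$\widetilde{\mathcal T}f_{v,\sigma,Z}=f_{Sv,0,\emptyset}.\tag{2}$$

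Let $u(t)=\rho$ if $L$ divides $t$, and $u(t)=\rho\sqrt{w/L}$ otherwise. With $\mathbf e_n$ the last basis vector, define $v_1=u+B\mathbf e_n$ and $v_{k+1}=Sv_k+u$. Explicitly,
$$v_k=\sum_{j=0}^{k-1}S^ju+BS^{k-1}\mathbf e_n.$$
In particular, $v_{n+2}=v_{n+1}=:v_*$. For $j<k\le n+1$, evaluating at $t=n-j+1$ gives
$$v_j(t)-v_k(t)=B\beta^{j-1}\ge B/8.\tag{3}$$

The class $\mathcal F$ contains two kinds of functions, for $1\le k\le n+1$:

- *marked* functions $f_{v_k,\sigma,Z}$, with $\sigma\in\{\pm1\}^J$ and $|Z|\ge J/2$;
- *plain* functions $f_{S^jv_k,0,\emptyset}$, with $1\le j\le n$.

It is complete by (2), and $|\mathcal F|\le(n+1)(4^J+n)\le e^{2J}$. All chain vectors are nonnegative, with entries at most $\sum_tu(t)+B\le52m\sqrt L\,\rho\le H$. Also $\eta\le H$, so Assumption 1 holds.

**Step 3: Good batches.** Let $N_l$ count the samples at $x_l$, counting only those with $a_1=1$ when $l=1$. Every $N_l$ has mean $\bar N=2M/(Cm)\ge J$. Let $R_j$ be the sum, over samples at $z_j$, of $a_L$ times the sign of the next state. Call a batch *good* if:

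1. $\bar N/2\le N_l\le2\bar N$ for every $l$;
2. at least $J/2$ rare states are absent from it;
3. $\sum_j|R_j|\ge\sqrt{MJ}/8$.

By Lemma 7(d), the first condition fails with probability at most $2me^{-J/8}$. The number of samples at rare states has mean $J/4$, so the second fails with probability at most $e^{-J/12}$.

For the third, $R_j$ is a sum of $M$ independent symmetric variables in $\{0,\pm1\}$. With $q=M/(4J)\ge1$, we have $\mathbb ER_j^2=q$ and $\mathbb ER_j^4\le q+3q^2\le4q^2$. Hölder's inequality gives
$$\mathbb E|R_j|\ge(\mathbb ER_j^2)^{3/2}/(\mathbb ER_j^4)^{1/2}\ge\sqrt q/2.$$
Thus $\sum_j|R_j|$ has mean at least $\sqrt{MJ}/4$. Changing one sample changes it by at most 2, so Lemma 7(e) bounds the failure probability by $e^{-J/128}$.

Altogether, a batch fails to be good with probability at most $4ne^{-J/128}\le1/(4n)$.

**Step 4: One iteration on a good batch.** Define the norm
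$$\|v\|^2=\sum_{l=1}^mN_l\Big[\sum_{i<L}v((l-1)L+i)^2+w\,v(lL)^2\Big].$$
Put $\tau=\rho\sqrt{\bar Nmw}$ and $G=wH^2J/256$. Condition 1 and (3) imply
$$\|u\|\le2\tau,\qquad\|v_1\|\le73\tau<\sqrt G,\qquad\|v_j-v_k\|\ge\frac{50\tau}{8\sqrt2}>4\tau\quad(j<k\le n+1).\tag{4}$$

Suppose the previous iterate has chain vector $v'$. Up to a constant common to all candidates, the loss of $f_{v,\sigma,Z}$ is the sum of three terms, each depending on one parameter:

- The chain term is $\|v-Sv'\|^2$.
- The noise term is zero for $\sigma=0$. By condition 3, its minimum over $\sigma\in\{\pm1\}^J$ is at most $w(\eta^2M-2\eta\gamma H\sum_j|R_j|)\le-G$.
- The rare-state term is nonnegative. It vanishes for $Z=\emptyset$ and, by condition 2, for some $Z$ with $|Z|\ge J/2$.

Plain functions therefore have nonnegative loss, and a marked minimizer must use a vector $v_k$ nearest to $Sv'$. There are two cases.

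*The previous iterate is marked, with vector $v_k$.* Then $\|v_{k+1}-Sv_k\|^2=\|u\|^2<G$, so every minimizer is marked. By (4), every other marked vector is more than $2\tau$ from $Sv_k$. The next vector is therefore $v_{k+1}$.

*The previous iterate is plain.* The next iterate is either marked or is the plain function with vector $Sv'$. If $Sv'=0$, it must be marked, because $\|v_1\|^2<G$.

Since $S^n=0$, any $n$ consecutive good batches lead to a marked iterate. After $n$ more, the iterate is marked with vector $v_*$.

**Step 5: The error.** Let $\phi$ be the fraction of $f_1,\dots,f_K$ that are marked with vector $v_*$. By a union bound over $2n$ batches, each $f_k$ with $k\ge2n$ has this property with probability at least $1/2$. As $K\ge4n$, we get $\mathbb E\phi\ge1/4$ and $\mathbb E\phi^2\ge1/16$.

At the first token of $x_1$, the estimated advantage has magnitude at least $\phi v_*(1)/2$, because all chain vectors are nonnegative. This position has occupancy at least $1/(2LH)$, and
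$$v_*(1)=\sum_t\beta^{t-1}u(t)\ge\frac{m\rho}8\Big(1+(L-1)\sqrt{w/L}\Big)\ge\frac{H\rho}8\max\{1,\sqrt{wL}\}.$$

At every position of $y_j$, the estimated advantage has magnitude $H\zeta_j$, where $\zeta_j$ is the fraction of iterates with $j\in Z$. Since $\sum_j\zeta_j\ge\phi J/2$, we have $\sum_j\zeta_j^2\ge\phi^2J/4$. Adding the two contributions,
$$\widetilde{\mathrm{Err}}(\bar f_w^{\rm tok})\ge\phi^2\Big[\frac{H\rho^2(1+wL)}{1024L}+\frac{H^2CJ}{16M}\Big].$$
Substituting $\rho$ and taking expectations completes the proof. ∎

### A.4 Proof of Main Theorem

**Theorem 1 (Main Theorem).** *There is an absolute constant $c_0$ such that the following holds. Let $\gamma\in[1/2,1)$, $L\ge1$, $w\in(0,1]$, $C\ge8$ and $D\ge c_0\log(LH)$. Suppose that $\varepsilon=CD/M\le1/(LH^2)$ and $K\ge6L/\sqrt\varepsilon$. Take suprema over all problems satisfying token-level Assumptions 1 and 2 with $\log|\mathcal F|\le D$. Then, for any initialization, tie-breaking rule and dependence between batches,*
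$$\sup\mathbb E\,\mathrm{Err}(\bar f^{\rm utt})\asymp H^3\varepsilon,\qquad\sup\mathbb E\,\widetilde{\mathrm{Err}}(\Lambda\bar f^{\rm utt})\asymp\frac{H^3\varepsilon}L,$$
$$\sup\mathbb E\,\widetilde{\mathrm{Err}}(\bar f_w^{\rm tok})\asymp\frac{H^3\varepsilon}L\Big(1+wL+\frac LH\Big).$$

*Proof.* The upper bounds follow from Lemma 1(a) and Proposition 4, since $L/K^2\le\varepsilon/L$.

Let $J=\lfloor D/3\rfloor$. For large enough $c_0$, the hypotheses of Proposition 5 hold, and it gives the third lower bound.

For the first, take the instance of Proposition 5 with one token per utterance and weight 1. Append $L-1$ uniform tokens on which neither the dynamics nor the functions depend. Utterance-level FPE then has the same iterates and the same error as in the one-token instance. By Lemma 1(b), its class is the restriction of a token-level complete class of size at most $Le^{2J}\le e^D$. This proves the first lower bound, and Lemma 1(c) gives the second. ∎

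### A.5 Proof of the Minimax Rate

**Theorem 2 (Minimax Rate).** *Let $\gamma\in[1/2,1)$, $L\ge1$, $C\ge6$, $D\ge2$ and $N\ge1$. Take suprema over problems satisfying utterance-level Assumptions 1–3. Take infima over estimators that see $N$ i.i.d. transitions and know everything except $P$. Then*
$$\inf_{\widehat A}\sup\mathbb E\,\mathbb E_{d^\pi}(\widehat A-A^\pi)^2\ \asymp\ L\inf_{\widehat A}\sup\mathbb E\,\mathbb E_{\widetilde d^\pi}(\widehat A-\widetilde A^\pi)^2\ \asymp\ \min\Big\{H,\frac{H^3CD}N\Big\}.$$

*Proof.* Lemma 2(a) gives $\mathrm{Err}(0)\le H$. Proposition 4, with one reused batch and $K\ge\sqrt N$, gives the other upper bound. Lemma 1(c) transfers both to the token level. It remains to prove the lower bounds.

**Step 1: The family.** Use uniform $\pm1$ tokens and the absorbing states $g_+,g_-,g_0$ as before, with all other rewards zero. Put
$$J=\lfloor D/2\rfloor,\qquad\alpha=\min\Big\{\frac1{2H},\frac18\sqrt{\frac{CJ}N}\Big\},\qquad B=40N^2.$$
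Block $j\in[J]$ has a root $o_j$, a pool $X_j$ of $2B$ states, and one further state $u_j$. The unknown parameters are a sign $\theta_j$ and a subset $I_j\subset X_j$ of size $B$.

The root moves to a uniform element of $I_j$ if $a_1=1$, and to $g_0$ otherwise. The other transition probabilities are:

| From | uniform on $I_j$ | $u_j$ | $g_{\theta_j}$ | $g_{-\theta_j}$ | $g_0$ |
|---|---|---|---|---|---|
| $I_j$ | $1-2\alpha$ | $0$ | $\alpha$ | $0$ | $\alpha$ |
| $X_j\setminus I_j$ | $0$ | $\frac12-\alpha$ | $\frac14+\alpha$ | $\frac14$ | $0$ |
| $u_j$ | $0$ | $1-2\alpha$ | $2\alpha$ | $0$ | $0$ |

Let $\mu_0$ be uniform on the roots. The distribution $\nu$ gives mass $1/(CJ)$ to each root and spreads mass $2/(CJ)$ uniformly on each pool. It gives mass $1/C$ to each of $g_\pm$, and the remaining $1-5/C\ge1/C$ to $g_0$.

The states in $X_j\setminus I_j$ and $u_j$ are unreachable. Also $d^\pi(o_j)=1/(HJ)$, and $d^\pi(x)\le1/(JB)=C\nu(x)$ for $x\in I_j$. Hence Assumption 2 holds.

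**Step 2: The class.** Let $\mathcal F$ consist of all functions bounded by $H$ that equal $H,-H,0$ at $g_+,g_-,g_0$ and have the form
$$f(x,a)=t_j\ \ (x\in X_j),\qquad f(u_j,a)=2t_j,\qquad f(o_j,a)=t_j'\,\mathbf 1\{a_1=1\}.$$
This class has affine dimension $2J\le D$ and does not depend on the unknown parameters. On both halves of $X_j$,
$$\mathcal Tf=\gamma\big[(1-2\alpha)t_j+\alpha\theta_jH\big].$$
At $u_j$ the backup is twice this value, and at $o_j$ it is $\gamma t_j\mathbf 1\{a_1=1\}$. Since $\mathcal T$ also preserves the bound $H$, the class is complete.

At the fixed point, $t_j=\gamma\alpha\theta_jH/(1-\gamma+2\gamma\alpha)$. Therefore
$$A^\pi(o_j,a)=a_1\theta_j\Delta,\qquad\Delta=\frac{\gamma^2\alpha H}{2(1-\gamma+2\gamma\alpha)}\ge\frac{\alpha H^2}{16}.$$

**Step 3: The data hide each sign.** Draw the signs and subsets independently and uniformly. Form the *reduced data* by replacing each pool state by the name of its pool. Given $\theta$, the reduced samples are i.i.d., with a law that does not depend on the subsets.

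A reduced sample from $X_j$ moves to $g_{\theta_j}$ with probability $\frac18+\alpha$ and to $g_{-\theta_j}$ with probability $\frac18$. No other observed probability depends on $\theta_j$, because $\nu(u_j)=0$. For sign vectors differing only at $j$, the KL divergence between the reduced datasets is
$$N\cdot\frac2{CJ}\cdot\alpha\log(1+8\alpha)\le\frac14.$$

To restore the labels, condition on $\theta$, on the reduced data, and on which half of its pool each observed pool state belongs to. There are at most $2N$ such occurrences. Given the subsets, their labels are independent and uniform in the specified halves, so two coincide with probability at most $2N^2/B=1/20$.

Conditional on no coincidence and averaged over the subsets, the law of the labels is invariant under permutations of each pool. It is therefore uniform over assignments of distinct labels. So, given $\theta$, the full data are within total variation $1/20$ of a randomization of the reduced data that does not depend on $\theta$.

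By Lemma 7(f), flipping $\theta_j$ changes the law of the full data by at most $\sqrt{1/8}+1/10<1/2$ in total variation. Every estimator of $\theta_j$ thus errs with probability at least $1/4$.

**Step 4: From testing to estimation.** Given $\widehat A$, estimate $\theta_j$ by the sign of $\mathbb E_{a\sim\pi}[a_1\widehat A(o_j,a)]$. When this sign is wrong, Jensen's inequality shows that the mean squared error at $o_j$ is at least $\Delta^2$. Summing over the roots, the Bayes risk is at least
$$\frac{\Delta^2}{4H}\ge\frac{\alpha^2H^3}{1024}\gtrsim\min\Big\{H,\frac{H^3CD}N\Big\}.$$
At the token level, $\widetilde A^\pi(o_j,a_1)=\beta^{L-1}a_1\theta_j\Delta$. The same argument loses only the factor $p_1\beta^{2(L-1)}\ge1/(4L)$. ∎

### A.6 Technical Lemmas

**Lemma 6.**

*(a) For real $x,y$ and $\kappa\in(0,1)$, $\ x^2-(x-y)^2/\kappa\le y^2/(1-\kappa)$.*

*(b) For an integer $k\ge1$, $\ 1/(1-\gamma^{1/k})\le kH$.*

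*(c) If $(s,a)\sim d^\pi$, $s'\sim P(\cdot\mid s,a)$ and $\psi\ge0$, then $\gamma\,\mathbb E\psi(s')\le\mathbb E\psi(s)$.*

*Proof.* Part (a) is Cauchy–Schwarz applied to $x=(x-y)+y$. Part (b) follows from $1-\gamma=(1-\gamma^{1/k})\sum_{j=0}^{k-1}\gamma^{j/k}$. For (c), the law of $s$ equals $(1-\gamma)\mu_0$ plus $\gamma$ times the law of $s'$. ∎

**Lemma 7 (Standard facts; Boucheron et al., 2013; Vershynin, 2018; Tsybakov, 2009).**

*(a) The unit ball of a $k$-dimensional normed space has a $\frac12$-net of at most $5^k$ points. The largest absolute value of a linear functional on the ball is at most twice that on the net.*

*(b) A Rademacher sum $S$ of variance at most $\sigma^2$ satisfies $\mathbb Ee^{S^2/(4\sigma^2)}\le\sqrt2$.*

*(c) A centered variable $\xi$ in an interval of length $\ell$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2\ell^2/8}$ for all real $t$.*

*(d) A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$.*

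*(e) If changing any one of $M$ independent inputs changes $Y$ by at most $c$, then $\Pr(Y\le\mathbb EY-t)\le e^{-2t^2/(Mc^2)}$ for $t>0$.*

*(f) Any two distributions satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and every test between them has average error at least $(1-\mathrm{TV})/2$.*
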